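\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\def\CC{\mathbb{C}}
\def\EE{\mathbb{E}}
\def\ii{\mathrm{i}}
\def\bx{\bm{x}}
\def\ba{\bm{a}}
\def\bb{\bm{b}}
\def\bv{\bm{v}}
\def\bl{\bm{\lambda}}

\begin{document}

\title{The exact rate of universal classical-quantum coding for almost all channels of any finite output dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Universal codes for classical-quantum channels attain the Holevo information when the output dimension $d$ is fixed. We determine their rate when $d$ may depend arbitrarily on the block length $n$, which includes the critical regime $n\asymp d^2$. The rate is the Holevo information with the von Neumann entropy replaced by an explicit function of the spectrum and of the number of copies. For each input distribution, one deterministic code attains this rate on every channel. No code with that input distribution exceeds it, except on a set of channels of probability $e^{-\Omega(n/\log^2n)}$ under any law that is invariant under independent rotations of the output states. Both statements hold up to an arbitrarily small rate margin, uniformly in $d$ and in the spectra, and also for two senders with a product input distribution. For a uniformly random channel of large dimension with $q$ equiprobable input letters, universality multiplies the rate region by $1-\kappa^{-1}\log(1+\kappa)$, where $\kappa=n/(qd^2)$. For a single-sender channel with orthogonal outputs and an unknown common rotation, we also find the optimal worst-case rate.
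\end{abstract}

\section{Introduction}
A code is called universal when it is designed without knowledge of the channel. The subject goes back to the compound channel of Blackwell, Breiman and Thomasian \cite{BBT}. For discrete memoryless channels, the method of types \cite{CK} provides, for each input distribution and each rate, a single code that is reliable on all channels whose mutual information exceeds the rate. The papers \cite{PW,LH} obtained the corresponding result for the multiple access channel (MAC).

For classical-quantum (c-q) channels, universal codes were found by Bjelakovi\'c and Boche \cite{BB} and by Hayashi \cite{Ha}, whose decoder is built from Schur duality. Hayashi and Cai \cite{HC} extended this decoder to superposition coding and to the c-q MAC, whose capacity region is due to Winter \cite{Wi}. Later work covers energy constraints \cite{CNR} and further protocols \cite{WMT}. Watanabe, Hayashi, Matsuura and Cheng \cite{WHMC} showed that universality can reduce the error exponent.

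For a fixed output dimension $d$, universality does not reduce the rate. However, the error bounds of \cite{Ha,HC} contain factors $n^{\Theta(d^2)}$. They are informative only when the block length $n$ is much larger than the number of unknown parameters, which is about one million per input letter for an output of ten qubits. Hayashi and Cai observed that their encoder does not involve $d$, and asked whether it can serve for infinite-dimensional outputs. Behind this lies a quantitative question: which rate can a universal code attain when $d$ is not small compared with $n$? The main case is $n\asymp d^2$, the scale of state tomography \cite{OW}, at which the receiver learns only a part of the channel.

No answer can be optimal for every single channel, because a decoder tailored to one channel attains its Holevo information. Universal source coding meets the same difficulty, and Rissanen \cite{Ri} resolved it by a converse that holds for all but a small fraction of the sources (see also \cite{MF}). We answer the question in this sense.

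We define an explicit function $h_t(\rho)$ of the spectrum of a state $\rho$, and replace the entropy $nH(\rho)$ of $n$ copies by $\int_0^nh_t(\rho)dt$ in the usual mutual informations. One deterministic code attains the resulting rates on every channel (Theorem \ref{T1}). For all but a nearly exponentially small fraction of the eigenbases of the output states, whatever their spectra, no code with the same input distribution does better (Theorem \ref{T2}). Neither result assumes any relation between $n$ and $d$. For one sender, the converse covers all codes. For two senders, the bounds match for each product input distribution; we do not treat time sharing. When the output states are mutually orthogonal and only a common rotation is unknown, a variant of the formula gives the optimal worst-case rate for one sender (Theorem \ref{T3}).

The formula can be evaluated in closed form. Draw a channel uniformly from all channels with $q$ input letters and large output dimension $d$, and use the letters with equal probabilities. Then universal codes attain exactly the fraction
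\begin{align}
1-\frac{\log(1+\kappa)}{\kappa},\qquad \kappa=\frac{n}{qd^2},\label{frac}
\end{align}
of the Holevo information. This is about $31\%$ at one channel use per parameter, and about $76\%$ at ten.

Our decoder uses the statistic of \cite{Ha,HC}, a ratio of dimensions of Schur blocks. The main technical result (Theorem \ref{T4}) evaluates the typical dimension of the block occupied by $\rho^{\otimes n}$, uniformly in $d$ and $\rho$. The closest earlier result is due to Biane \cite{Bi01}, who found the limit shape of the Young diagram when $\|\rho\|=O(n^{-1/2})$ and the rescaled spectra converge. The relation between shapes and dimensions goes back to \cite{LS,VK}. We remove all assumptions on the spectrum by means of an exact resolvent identity and a regularized hook formula. As in large-alphabet source coding \cite{OSZ}, it matters that $n$ has only $e^{O(\sqrt n)}$ partitions.

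Section \ref{S2} states the results, and Section \ref{S3} evaluates them in two examples. Section \ref{S4} proves the converse parts. Section \ref{S5} contains the analysis of Young diagrams on which both directions rely. Section \ref{S6} constructs the code, and Section \ref{S7} lists remaining problems.

\section{Universal coding in arbitrary output dimension}\label{S2}
\subsection{Codes}
Logarithms are natural. Let $\mathcal A$ and $\mathcal B$ be finite sets, $\mathcal X:=\mathcal A\times\mathcal B$, and $q:=|\mathcal X|$. A c-q MAC is a family $W=\{W_x\}_{x\in\mathcal X}$ of states on $\CC^d$. A word $\bx=(\ba,\bb)\in\mathcal X^n$ produces the output $W_{\bx}:=W_{x_1}\otimes\cdots\otimes W_{x_n}$.

A code $\Psi$ consists of words $\ba(1),\dots,\ba(M_A)\in\mathcal A^n$, words $\bb(1),\dots,\bb(M_B)\in\mathcal B^n$, and a POVM $\{D_{jk}\}$. Its rates are $R_A:=\frac1n\log M_A$ and $R_B:=\frac1n\log M_B$. With $W_{jk}:=W_{(\ba(j),\bb(k))}$, its error probability is
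\begin{align}
\varepsilon(\Psi;W):=\frac1{M_AM_B}\sum_{j,k}\Tr W_{jk}(I-D_{jk}).
\end{align}
The single-sender case is $|\mathcal B|=M_B=1$, where we write $R:=R_A$.

Let $P$ be a distribution on $\mathcal X$. A message pair $(j,k)$ is \emph{$P$-typical} if the type $T$ of $(\ba(j),\bb(k))$ satisfies $D(T\|P)\le n^{-1/2}$. We denote by $s_P(\Psi;W)$ the probability that the transmitted pair is $P$-typical and is decoded correctly.

Throughout, $\gamma>0$ is a fixed rate margin. A quantity is \emph{negligible} if it is at most $\exp(-c_0n/\log^2n)$ for $n\ge n_0$, where $c_0>0$ and $n_0$ depend only on $\gamma$ and $q$. In particular, they do not depend on $d$, the channel, $P$ or the code. A negligible quantity remains so after multiplication by $e^{O(\sqrt n)}$ and after taking a square root.

\subsection{Information measure}
We use the following description of free convolution. Here $\CC^+$ is the open upper half-plane.

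\begin{proposition}[Biane \cite{Bi97}]\label{P1}
Let $\nu$ be a compactly supported probability measure on $\mathbb R$. For each $\zeta\in\CC^+$, the equation
\begin{align}
\zeta=\omega+\int\frac{\nu(ds)}{\omega-s}\label{sub}
\end{align}
has a unique solution $\omega(\zeta)\in\CC^+$. The function $\omega$ is analytic and extends continuously to $\mathbb R$. The measure $\mu(du):=\pi^{-1}\im\omega(u)\,du$ is the free convolution of $\nu$ with the semicircle law on $[-2,2]$, and $\int(\zeta-u)^{-1}\mu(du)=\zeta-\omega(\zeta)$.
\end{proposition}

Since $\mu$ arises from $\nu$ by adding an operator of norm $2$, the two measures have a coupling whose coordinates differ by at most $2$.

Let $\rho$ be a state on $\CC^d$ with eigenvalues $p_1,\dots,p_d$, and let $t>0$. We apply Proposition \ref{P1} to $\nu_t:=\sum_ip_i\delta_{\sqrt tp_i}$ and obtain $\omega_t$ and $\mu_t$. Thus $\omega=\omega_t(\zeta)$ solves $\zeta=\omega+\Tr\rho(\omega-\sqrt t\rho)^{-1}$. We define
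\begin{align}
h_t(\rho)&:=\int\log\Tr\big|\omega_t(u)-\sqrt t\rho\big|^{-2}\,\mu_t(du),\label{defh}\\
h_t^\circ(\rho)&:=-\int\log|\omega_t(u)|^2\,\mu_t(du).
\end{align}

For real $u$ with $\omega=\omega_t(u)\in\CC^+$, we have
\begin{align}
\Tr\rho|\omega-\sqrt t\rho|^{-2}=1,\qquad
\Tr|\omega-\sqrt t\rho|^{-2}=\frac{d+\sqrt tu}{|\omega|^2}.\label{id}
\end{align}
The first identity is the imaginary part of \eqref{sub}. The second is the imaginary part of its equivalent form $(d+\sqrt tu)/\omega=\sqrt t+\Tr(\omega-\sqrt t\rho)^{-1}$. Hence $h_t(\rho)$ is the mean of $-\log\hat p$, where $\hat p$ is the average of the eigenvalues with weights $|\omega-\sqrt tp_i|^{-2}$. This average resembles the shrinkage estimator of \cite{LP} for covariance matrices.

Let $X=(A,B)$ have distribution $P$, and let $V$ be a function of $X$. With $W_v:=\EE[W_X|V=v]$, we put
\begin{align}
H_n(Y|V):=\frac1n\sum_v\int_0^{nP_V(v)}h_t(W_v)\,dt.\label{defH}
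\end{align}
We write $H_n(Y)$ when $V$ is constant, and define
\begin{align}
I_n(A;Y|B)&:=H_n(Y|B)-H_n(Y|X),\nonumber\\
I_n(B;Y|A)&:=H_n(Y|A)-H_n(Y|X),\\
I_n(X;Y)&:=H_n(Y)-H_n(Y|X).\nonumber
\end{align}
These quantities depend only on $n$, $P$ and the spectra of single-copy states. Replacing $h_t$ by $h_t^\circ$ gives $H_n^\circ$ and $I_n^\circ$.

\subsection{Universal code and converse}
\begin{theorem}\label{T1}
For each product distribution $P=P_A\times P_B$ and all $n,M_A,M_B$, there are deterministic encoders, and a decoder for each $d$, such that $\varepsilon(\Psi;W)$ is negligible for every channel $W$ that satisfies
\begin{align}
R_A+\gamma\le I_n(A;Y|B),\quad R_B+\gamma\le I_n(B;Y|A),\quad R_A+R_B+\gamma\le I_n(X;Y).\label{dir}
\end{align}
The first condition is not needed if $M_A=1$, and the second is not needed if $M_B=1$. For large $n$, all but a fraction $e^{-\sqrt n/2}$ of the message pairs are $P$-typical.
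\end{theorem}

A random channel is \emph{isotropic} if $\{U_xW_xU_x^\dagger\}_x$ has the same law as $\{W_x\}_x$ for all unitaries $U_x$. For example, we may prescribe any spectra and draw the eigenbases independently from the Haar measure. The uniform distribution on the set of all channels is isotropic as well.

\begin{theorem}\label{T2}
Let $W$ be an isotropic random channel, $P$ a distribution on $\mathcal X$, and $\Psi$ a code that does not depend on the realization of $W$. Let $\mathcal E$ be the event that at least one of the inequalities
\begin{align}
R_A-\gamma\le I_n(A;Y|B),\quad R_B-\gamma\le I_n(B;Y|A),\quad R_A+R_B-\gamma\le I_n(X;Y)\label{conv}
\end{align}
fails. Then $\EE[1_{\mathcal E}\,s_P(\Psi;W)]$ is negligible.
\end{theorem}

The code in Theorem \ref{T2} may depend on the law of $W$. Thus even exact knowledge of the spectra does not improve on Theorem \ref{T1}. Every codeword is typical for its own type, so a sum over the at most $(n+1)^q$ types gives a statement about all codes.

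\begin{corollary}\label{C1}
For an isotropic single-sender channel and any fixed code $\Psi$, the quantity
$\EE\big[1\{R>\sup_PI_n(X;Y)+\gamma\}\,(1-\varepsilon(\Psi;W))\big]$ is negligible.
\end{corollary}

\subsection{Compound channel with orthogonal outputs}
Next we fix one channel $W$ and consider the compound channel formed by the rotations $UWU^\dagger:=\{UW_xU^\dagger\}_x$. The quantities $I_n^\circ$ are the same for all $U$.

\begin{theorem}\label{T3}
(i) Theorem \ref{T1} also holds with $I_n^\circ$ in place of $I_n$, with another decoder.

(ii) Let $W$ be a single-sender channel whose output states have mutually orthogonal supports. If a code satisfies $R>\sup_PI_n^\circ(X;Y)+\gamma$, then the Haar average of $1-\varepsilon(\Psi;UWU^\dagger)$ is negligible.
\end{theorem}

For such a channel, the best rate of a code of length $n$ that is reliable for all $U$ is therefore $\sup_PI_n^\circ(X;Y)+o(1)$.

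\subsection{Dimension of the Schur block}
By Schur duality, $(\CC^d)^{\otimes n}$ splits into blocks indexed by the Young diagrams $\lambda$ with $n$ boxes and at most $d$ rows. The projection $\Pi_\lambda$ onto a block represents a minimal central idempotent of $\CC[S_n]$, which we denote by the same symbol. Let $f^\lambda$ be the dimension of the corresponding irreducible representation of $S_n$, and let $\tau$ be the normalized trace of the regular representation. For a box $\square$, let $\ell(\square)$ be its hook length and $c(\square)$ its content, i.e., its column index minus its row index. The hook formulas give
\begin{align}
N_\lambda^\circ:=\tau(\Pi_\lambda)=\frac{(f^\lambda)^2}{n!}=\frac{n!}{\prod_\square\ell(\square)^2},\qquad
N_\lambda:=\Tr\Pi_\lambda=N_\lambda^\circ\prod_\square(d+c(\square)).\label{hook}
\end{align}

\begin{theorem}\label{T4}
Let $\lambda$ have distribution $\Tr\rho^{\otimes n}\Pi_\lambda$. Uniformly in $d$ and $\rho$,
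\begin{align}
\EE\log N_\lambda=\int_0^nh_t(\rho)dt+o(n),\qquad
\EE\log N_\lambda^\circ=\int_0^nh_t^\circ(\rho)dt+o(n).
\end{align}
\end{theorem}

There are at most $e^{3\sqrt n}$ diagrams with $n$ boxes. Hence $\int_0^nh_t(\rho)dt$ is also, up to $o(n)$, the von Neumann entropy of $\int(U\rho U^\dagger)^{\otimes n}dU$. This entropy lies between $nH(\rho)$ and $nH(\rho)+\log\binom{n+d^2}{n}$. So $I_n$ reduces to the usual mutual information when $d^2=o(n)$.

For a word $\bv$ of length $n$ over at most $q$ letters, the stabilizer $S_{\bv}\subset S_n$ is a product of symmetric groups, one for each letter. The minimal central idempotents $\Pi_{\bl}$ of $\CC[S_{\bv}]$ are indexed by tuples $\bl=(\lambda_v)_v$ of diagrams. With $N_{\bl}:=\prod_vN_{\lambda_v}=\Tr\Pi_{\bl}$, we define the operators
\begin{align}
L_{\bv}:=\sum_{\bl}(\log N_{\bl})\Pi_{\bl},\qquad\sigma_{\bv}:=e^{-L_{\bv}}
\end{align}
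on $(\CC^d)^{\otimes n}$. Up to normalization, $\sigma_{\bv}$ is the universal state of \cite{Ha,HC}. For a constant word we write $L_\emptyset$ and $\sigma_\emptyset$. Using $N^\circ$ and diagrams with any number of rows, we define $L_{\bv}^\circ,\sigma_{\bv}^\circ\in\CC[S_n]$ in the same way. Counting the tuples gives
\begin{align}
\Tr\sigma_{\bv}\le\Gamma_n,\qquad\tau(\sigma_{\bv}^\circ)\le\Gamma_n,\qquad\Gamma_n:=e^{3q\sqrt n}.\label{count}
\end{align}

If $S_{\bx}\subset S_{\bv}$, then $L_{\bv}$ commutes with $L_{\bx}$. In particular, $L_\emptyset$, $L_{\ba}$ and $L_{(\ba,\bb)}$ commute with each other. The coding theorems use Theorem \ref{T4} through the next lemma, which is proved in Section \ref{S5}.

\begin{lemma}\label{L1}
Let $V$ be a function of $X$. Draw $\bx$ from $P^n$, let $\bv$ be its letterwise image, and measure $L_{\bv}$ on $W_{\bx}$. The probability that the outcome differs from $nH_n(Y|V)$ by more than $n\gamma/4$ is negligible. The same holds for $L_{\bv}^\circ$ and $H_n^\circ(Y|V)$.
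\end{lemma}

\section{Examples}\label{S3}
Both examples involve the function in Page's entropy formula \cite{Pa},
\begin{align}
g(r):=\frac2\pi\int_0^\pi\sin^2\theta\,\log|1+\sqrt re^{\ii\theta}|^2d\theta=
\begin{cases}r/2&(0\le r\le1),\\ \log r+1/(2r)&(r\ge1).\end{cases}
\end{align}
The integral is evaluated by expanding the logarithm in a Fourier series.

\subsection{Random channels}
Let $W_x=Z_xZ_x^\dagger/\Tr Z_xZ_x^\dagger$, where the $Z_x$ are independent $d\times m$ standard complex Gaussian matrices. This channel is isotropic. For $m=d$ it is uniformly distributed on the set of all channels \cite{ZS}.

\begin{proposition}\label{P2}
Let $P$ be uniform. Let $d,m,n\to\infty$ with $d/m\to y$ and $n/(qdm)\to\kappa$, where $0<y,\kappa<\infty$. Let $V$ be a constant, $A$, $B$ or $X$, and let $l$ be the number of its values. Then, in probability,
\begin{align}
H_n(Y|V)-\log d\ \longrightarrow\ -\frac1\kappa\int_0^\kappa g\Big(\frac{ly}{q}\cdot\frac{s}{1+s}\Big)ds.\label{wish}
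\end{align}
\end{proposition}

For the von Neumann entropy, the corresponding limit is $-g(ly/q)$. When $y\le1$, only the linear part of $g$ occurs. Hence
\begin{align}
I_n(X;Y)\ \longrightarrow\ \frac y2\Big(1-\frac1q\Big)\Big(1-\frac{\log(1+\kappa)}\kappa\Big).
\end{align}
The limits of $I_n(A;Y|B)$ and $I_n(B;Y|A)$ are obtained by replacing $1/q$ with $1/|\mathcal A|$ and $1/|\mathcal B|$, respectively. Thus the whole pentagon of \cite{Wi} shrinks by one factor, which is \eqref{frac} for $m=d$.

\begin{proof}
Up to factors $1+o(1)$ in the operator order, $W_v$ is a state of the same ensemble with $m':=qm/l$ in place of $m$. Fix $s:=t/(dm')>0$, and let $a$ and $b$ be the limits of $\sqrt t/d$ and $\sqrt t/m'$, so that $ab=s$. By the Marchenko--Pastur law, $\nu_t$ converges to the semicircle law with mean $a+b$ and variance $s$. Its support stays bounded, because $d\|W_v\|$ does. The regularized integrals in Lemma \ref{L3}(ii) below are continuous under this convergence, and they approximate the original ones uniformly. So we may evaluate $h_t-\log d$ at the limit measure.

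There, $\mu_t$ is the semicircle law with mean $a+b$ and variance $1+s$. Put $w:=\sqrt{1+s}\,e^{\ii\theta}$ and $u:=a+b+w+\bar w$. Then $\mu_t$ becomes $\frac2\pi\sin^2\theta\,d\theta$, and
\begin{align*}
\omega_t(u)=u-\frac1w=\frac{(w+a)(w+b)}{w},\qquad1+au=|w+a|^2.
\end{align*}
By \eqref{id}, the integrand of \eqref{defh} is $\log d-\log|1+b/w|^2$. Therefore $h_t-\log d\to-g(b^2/(1+s))$, where $b^2=sly/q$. It remains to integrate over $0<t<n/l$. Lemma \ref{L3}(iii) allows dominated convergence.
\end{proof}

\subsection{A noiseless channel in an unknown basis}
Let the $W_x$ be the maximally mixed states on $q$ mutually orthogonal subspaces of dimension $m$. Here $\nu_t$ is a point mass, $\omega_t=\sqrt t/m+e^{\ii\theta}$, and $h_t^\circ(W_x)=-g(t/m^2)$. If $P$ is uniform on $l$ of the letters and $\alpha:=n/m^2$, then
\begin{align}
I_n^\circ(X;Y)=\frac1\alpha\int_0^\alpha\big(g(s/l)-g(s/l^2)\big)ds.
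\end{align}
This tends to $\log l$ as $\alpha\to\infty$, and equals $\frac\alpha4(l^{-1}-l^{-2})$ for $\alpha\le l$. In particular, when $\alpha\le2$ and $q\ge3$, using two letters is strictly better than using all letters uniformly.

\section{Proofs of the converse parts}\label{S4}
For a Hermitian operator $O$, the symbol $\{O\le r\}$ denotes its spectral projection for $(-\infty,r]$, and $\{O\ge r\}$ is defined likewise.

\subsection{Proof of Theorem \ref{T2}}
The state $\EE W_{\bx}$ commutes with $S_{\bx}$. By isotropy, it also commutes with $U_{x_1}\otimes\cdots\otimes U_{x_n}$ for all unitaries $U_x$. By Schur's lemma it is a mixture of the states $\Pi_{\bl}/N_{\bl}$, and so
\begin{align}
\EE W_{\bx}\le\sigma_{\bx}.\label{dom}
\end{align}

Let $\mathcal E_B$ be the event that the second inequality in \eqref{conv} fails. For $\bx=(\ba,\bb)$ put $Q_{\bx}:=\{L_{\ba}-L_{\bx}\le n(R_B-\gamma/2)\}$. On $\mathcal E_B$, Lemma \ref{L1} shows that the $P^n$-average of $\Tr W_{\bx}(I-Q_{\bx})$ is negligible. This trace depends only on the type of $\bx$. The type class of a $P$-typical pair has $P^n$-probability at least $(n+1)^{-q}e^{-\sqrt n}$. Hence the trace is at most a negligible number $\epsilon_n$ for every $P$-typical pair. Writing $Q_{jk}$ for the projection of the pair $(j,k)$, we obtain
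\begin{align}
\EE[1_{\mathcal E_B}s_P(\Psi;W)]
&\stackrel{(a)}{\le}2\epsilon_n+\frac2{M_AM_B}\sum_{j,k}\Tr Q_{jk}(\EE W_{jk})Q_{jk}D_{jk}\nonumber\\
&\stackrel{(b)}{\le}2\epsilon_n+\frac{2e^{n(R_B-\gamma/2)}}{M_AM_B}\sum_{j,k}\Tr\sigma_{\ba(j)}D_{jk}\nonumber\\
&\stackrel{(c)}{\le}2\epsilon_n+2\Gamma_ne^{-n\gamma/2}.\label{chain}
\end{align}
Step $(a)$ uses $\rho\le2Q\rho Q+2(I-Q)\rho(I-Q)$, which holds for every state $\rho$ and projection $Q$. Step $(b)$ follows from \eqref{dom} and the definition of $Q_{jk}$, since $L_{\ba}$ and $L_{\bx}$ commute. Step $(c)$ follows from $\sum_kD_{jk}\le I$ and \eqref{count}.

The first inequality in \eqref{conv} is symmetric to the second. For the third, we replace $L_{\ba}$ by $L_\emptyset$ and $R_B$ by $R_A+R_B$, and use $\sum_{j,k}D_{jk}=I$. Adding the three bounds proves the theorem.

\subsection{Proof of Theorem \ref{T3}(ii)}
Averaging over $U$ replaces each decoding operator by one that commutes with all $U^{\otimes n}$. Such an operator lies in the image of $\CC[S_n]$, which is isomorphic to a direct summand of $\CC[S_n]$. So we may take positive elements $D_j\in\CC[S_n]$ with $\sum_jD_j\le1$.

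Consider the state $\varphi_{\bx}(D):=\Tr W_{\bx}D$ on $\CC[S_n]$. Its value on a permutation is a product, over the cycles, of traces of products of the $W_{x_i}$. By orthogonality it vanishes outside $S_{\bx}$, and on $S_{\bx}$ it is a class function. Therefore
\begin{align}
\varphi_{\bx}(D)=\tau(\xi_{\bx}D),\qquad
\xi_{\bx}=\sum_{\bl}\frac{\varphi_{\bx}(\Pi_{\bl})}{N_{\bl}^\circ}\Pi_{\bl}\le\sigma_{\bx}^\circ.
\end{align}
This takes the place of \eqref{dom}. For each type $P$, we repeat \eqref{chain} with $\tau$ in place of $\Tr$, with $\xi_{\bx}$ in place of $\EE W_{\bx}$, and with $Q_{\bx}:=\{L_\emptyset^\circ-L_{\bx}^\circ\le n(R-\gamma/2)\}$. The codewords of type $P$ thus make a negligible contribution to the success probability. A sum over the types completes the proof.

\section{Random Young diagrams}\label{S5}
This section proves Theorem \ref{T4} and Lemma \ref{L1}.

\subsection{Concentration}
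The following lemma comes from the quantum version \cite{DMTL} of Marton's transportation inequality. We include the short proof.

\begin{lemma}\label{L2}
Let $O$ be a Hermitian operator that commutes with a product state $\varrho^{\otimes n}$. Suppose that for each $i$ there is a Hermitian $O_i$, acting trivially on system $i$, such that the spectrum of $O-O_i$ lies in an interval of length $L$. Then, in the state $\varrho^{\otimes n}$,
\begin{align}
\Pr\{|O-\EE O|\ge s\}\le2e^{-2s^2/(nL^2)}\qquad(s>0).
\end{align}
In particular, the variance of $O$ is at most $nL^2$.
\end{lemma}

\begin{proof}
Let $Q:=\{O-\EE O\ge s\}$ have probability $r>0$. Put $\xi:=Q\varrho^{\otimes n}/r$, and let $\xi_i$ be its marginal on the first $i$ systems. Then
\begin{align*}
\log(1/r)=D(\xi\|\varrho^{\otimes n})=\sum_iD(\xi_i\|\xi_{i-1}\otimes\varrho).
\end{align*}
The operators $X_i:=(\xi_i-\xi_{i-1}\otimes\varrho)\otimes\varrho^{\otimes(n-i)}$ sum to $\xi-\varrho^{\otimes n}$ and satisfy $\Tr_iX_i=0$. The inequalities of Pinsker and Cauchy--Schwarz give
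\begin{align*}
s\le\sum_i\Tr X_i(O-O_i)\le\frac L2\sum_i\|X_i\|_1\le\frac L2\sqrt{2n\log(1/r)}.
\end{align*}
The lower tail is treated in the same way.
\end{proof}

We apply the lemma to functions of the Young diagram, taking for $O_i$ the same function of the diagram of the other $n-1$ systems. The two diagrams are jointly measurable and differ by one box. So $L$ only has to bound the range of the change caused by one box.

\subsection{Estimates for the free convolution}
\begin{lemma}\label{L3}
Let $\nu,\omega,\mu$ be as in Proposition \ref{P1}, and let $0<\delta\le1$.

(i) We have $\im\omega(\zeta)\ge\im\zeta$, $|\omega(\zeta)-\zeta|\le1$, and $|\omega'(u+\ii\delta)|\le2\delta^{-2/3}$.

(ii) For every real $b$,
\begin{align*}
\Big|\int\log\frac{|\omega(u+\ii\delta)|}{|\omega(u)|}\mu(du)\Big|\le14\delta^{1/3},\qquad
0\le\int\log\frac{|b+u+\ii\delta|}{|b+u|}\mu(du)\le\delta.
\end{align*}

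(iii) Both $|h_t^\circ(\rho)|$ and $|h_t(\rho)-\log d|$ are at most $C\log(2+\sqrt t\|\rho\|)$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
(i) Put $y:=\im\omega(\zeta)$ and $\beta:=\int|\omega-s|^{-2}\nu(ds)$. The imaginary part of \eqref{sub} is $\im\zeta=y(1-\beta)$. Hence $\beta<1$, $y\ge\im\zeta$, and $|\omega-\zeta|\le\sqrt\beta\le1$. For $\im\zeta=\delta$, differentiation of \eqref{sub} gives
\begin{align}
\re\frac1{\omega'}=1-\beta+2y^2\int\frac{\nu(ds)}{|\omega-s|^4}\ge\frac\delta y+2(y-\delta)^2\ge\frac{\delta^{2/3}}2.\label{der}
\end{align}
In the last step we use the first term if $y\le2\delta^{1/3}$, and the second term otherwise.

(ii) By (i), $|\omega(u+\ii\delta)-\omega(u)|\le6\delta^{1/3}$. By \eqref{der}, $\im\omega$ increases along vertical lines. So both $|\omega(u)|$ and $|\omega(u+\ii\delta)|$ are at least $\max(\im\omega(u),|u|-1)$. Splitting the first integral at $|u|=2$ bounds it by $6\delta^{1/3}(4/\pi+1)$. For the second integral, the density of $\mu$ is at most $1/\pi$ by (i), and $\int_{\mathbb R}\log(1+\delta^2/v^2)dv=2\pi\delta$.

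(iii) Put $a:=\sqrt t/d\le\sqrt t\|\rho\|$. By \eqref{id}, it suffices to bound $\int\log|\omega_t|d\mu_t$ and $\int\log|1+au|\mu_t(du)$. The measure $\mu_t$ is supported in $[-2,2+\sqrt t\|\rho\|]$, which gives the upper bounds. The lower bounds follow from (ii) with $\delta=1$, because $|\omega_t(u+\ii)|\ge1$ and $|1+a(u+\ii)|\ge\max(1-2a,a)\ge1/3$ on this support.
\end{proof}

\subsection{The content of the last box}
The Jucys--Murphy elements $J_k:=\sum_{i<k}(i\,k)$ commute with each other. Measuring them on copies of $\rho$ produces a chain $\lambda^{(1)}\subset\lambda^{(2)}\subset\cdots$ of diagrams, and the value of $J_k$ is the content $c_k$ of the $k$-th box \cite{OV}. The diagram $\lambda^{(n)}$ has the distribution in Theorem \ref{T4}.

For a diagram $\lambda$ with $n$ boxes, let $x_1<y_1<x_2<\cdots<y_{r-1}<x_r$ be the contents of its addable boxes ($x_i$) and of its removable boxes ($y_i$). Kerov's identities \cite{Ke} read
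\begin{align}
F_\lambda(z):=z\prod_{\square\in\lambda}\Big(1-\frac1{(z-c(\square))^2}\Big)
=\frac{\prod_i(z-x_i)}{\prod_i(z-y_i)}
=z-n\sum_{\square\text{ removable}}\frac{f^{\lambda-\square}}{f^\lambda}\frac1{z-c(\square)}.\label{kerov}
\end{align}
We rescale by putting $u_n:=c_n/\sqrt n$ and $\phi_n(\zeta):=F_{\lambda^{(n)}}(\sqrt n\zeta)/\sqrt n$. The weights $f^{\lambda-\square}/f^\lambda$ sum to one, so
\begin{align}
\im\phi_n(\zeta)\ge\im\zeta,\qquad|\phi_n(\zeta)-\zeta|\le1/\im\zeta.\label{phib}
\end{align}
The function $\omega_t$ obeys the same two bounds.

\begin{lemma}\label{L4}
Fix $\delta_0\in(0,1)$. As $n\to\infty$, uniformly in $d$, $\rho$, $t\in[n-1,n]$ and $\delta\in[\delta_0,1]$,
\begin{align}
\EE\log|\phi_n(u_n+\ii\delta)|&=\int\log|\omega_t(u+\ii\delta)|\,\mu_t(du)+o(1),\label{loc1}\\
\EE\log|d+\sqrt n(u_n+\ii\delta)|&=\int\log|d+\sqrt t(u+\ii\delta)|\,\mu_t(du)+o(1).\label{loc2}
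\end{align}
\end{lemma}

\begin{proof}
It suffices to let $d,\rho,t,\delta$ depend on $n$ in an arbitrary way.

\emph{Step 1: an exact identity.} Let $z\in\CC^+$ and $K_k:=(z-J_k)^{-1}$. Define the $d\times d$ matrices
\begin{align*}
G_k:=\Tr_{1,\dots,k-1}\big[(\rho^{\otimes(k-1)}\otimes I)K_k\big].
\end{align*}
For an operator $O$ on $n+1$ systems, put $\mathcal T(O):=\Tr_{1,\dots,n}[(\rho^{\otimes n}\otimes I)O]$. The transposition $S:=(n\ n{+}1)$ satisfies $J_{n+1}=SJ_nS+S$. This gives $(z-J_n)S-S(z-J_{n+1})=I$, that is,
\begin{align*}
SK_{n+1}=K_nS+K_nK_{n+1}.
\end{align*}
The map $\mathcal T$ and the operator $K_{n+1}$ are invariant under conjugation by $S_n$. Hence
\begin{align*}
zG_{n+1}-I=\mathcal T(J_{n+1}K_{n+1})=n\mathcal T(SK_{n+1})=n\rho G_n+n\mathcal T(K_nK_{n+1}).
\end{align*}
In the last term we may replace $K_n$ by its average under conjugation by $S_n$. This average is central, and its value on the block $\lambda$ is the normalized trace of $K_n$. By the branching rule and \eqref{kerov}, it equals $(z-F)/n$, where $F:=\sum_\lambda F_\lambda(z)\Pi_\lambda$. We conclude that
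\begin{align}
\mathcal T(FK_{n+1})=I+n\rho G_n,\qquad\EE F=z-n\Tr\rho G_n=z-n\,\EE\frac1{z-c_n}.\label{loop}
\end{align}

\emph{Step 2: convergence of $\phi_n$.} Fix $\zeta$ with $\im\zeta\ge2$, and let $z=\sqrt n\zeta$. Constants in this step depend only on $\zeta$. In \eqref{kerov}, each box contributes $O(1/n)$ to $\log(F_\lambda(z)/z)$. By Lemma \ref{L2}, applied to the real and imaginary parts, this logarithm has variance $O(1/n)$. Since $|F_\lambda(z)|=O(\sqrt n)$, comparison with an independent copy gives $\EE|F-\EE F|=O(1)$.

The map $\mathcal T(\Pi_\lambda\,\cdot\,)$ is completely positive and has norm $\Pr\{\lambda^{(n)}=\lambda\}$. Thus
\begin{align*}
\|\mathcal T((F-\EE F)K_{n+1})\|\le\frac{\EE|F-\EE F|}{\im z}=O(n^{-1/2}).
\end{align*}
Also, $\|G_{n+1}-G_n\|\le\|K_{n+1}-SK_nS\|\le(\im z)^{-2}$ and $0\le\sqrt n-\sqrt t\le n^{-1/2}$. With $w:=\EE\phi_n(\zeta)$, the first identity in \eqref{loop} becomes
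\begin{align*}
(w-\sqrt t\rho)\sqrt nG_n=I+O(n^{-1/2})
\end{align*}
in operator norm. Since $\im w\ge2$, the second identity gives
\begin{align*}
w=\zeta-\Tr\rho(w-\sqrt t\rho)^{-1}+O(n^{-1/2}).
\end{align*}
The map $w\mapsto\zeta-\Tr\rho(w-\sqrt t\rho)^{-1}$ is $\frac14$-Lipschitz on $\{\im w\ge2\}$ and fixes $\omega_t(\zeta)$. Therefore $w-\omega_t(\zeta)\to0$, and $\phi_n(\zeta)-\omega_t(\zeta)\to0$ in probability.

The analytic functions bounded by $2/\im\zeta$ form a compact family. By the identity theorem, such a function is small on a given compact subset of $\CC^+$ once it is small enough at a suitable finite set of points with $\im\zeta\ge2$. So $\phi_n-\omega_t\to0$ locally uniformly on $\CC^+$, in probability. By \eqref{phib}, the function $\log|\phi_n/\omega_t|(u+\ii\delta)$ is bounded by $2/\delta_0^2$ and tends to zero as $|u|\to\infty$, uniformly in $n$. Consequently,
\begin{align}
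\EE\sup_u\Big|\log|\phi_n(u+\ii\delta)|-\log|\omega_t(u+\ii\delta)|\Big|\to0.\label{unif}
\end{align}

\emph{Step 3: the law of $u_n$.} Let $\rho_{(n)}$ denote $\rho$ acting on the $n$-th system. The partial expectation of $(i\,n)-\rho_{(n)}$ over system $i$ vanishes. So the cross terms drop out of
\begin{align*}
\Tr\rho^{\otimes n}\big(J_n-(n-1)\rho_{(n)}\big)^2=(n-1)(1-\Tr\rho^3)\le n.
\end{align*}
The state $\rho^{\otimes n}$ commutes with both $J_n$ and $\rho_{(n)}$. Hence the numbers $\Tr\rho^{\otimes n}QQ'$, where $Q$ and $Q'$ run through their respective spectral projections, form a coupling of their laws. The law of $\sqrt t\rho_{(n)}$ is $\nu_t$. Thus $u_n$ is within $L^2$-distance $1+n^{-1/2}\le2$ of a nonnegative variable with law $\nu_t$.

Let $\Delta_n(u):=\Pr\{u_n\le u\}-\mu_t((-\infty,u])$. The above coupling and that of $\mu_t$ with $\nu_t$ give
\begin{align}
\int|\Delta_n|du\le4,\qquad|\Delta_n(u)|\le4/u^2\quad(u<-2).\label{tail}
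\end{align}
By \eqref{loop} and integration by parts, $\int\Delta_n(u)(\zeta-u)^{-2}du=w-\omega_t(\zeta)\to0$ for $\im\zeta\ge2$. By Helly's theorem, every subsequence of $\Delta_n$ has a further subsequence with an almost everywhere limit $\Delta$. This limit is integrable by \eqref{tail}, and its Cauchy transform has zero derivative. Hence $\Delta=0$. Bounded convergence on compact intervals, together with \eqref{tail}, now yields
\begin{align}
\int\frac{|\Delta_n(u)|}{1+\max(u,0)}du\to0.\label{weak}
\end{align}

\emph{Step 4: conclusion.} We have $\EE f(u_n)-\int fd\mu_t=-\int f'\Delta_ndu$. By \eqref{weak}, this tends to zero uniformly over all $f$ with $|f'(u)|\le C/(1+\max(u,0))$. By Lemma \ref{L3}(i), the function $\log|\omega_t(u+\ii\delta)|$ satisfies this condition with $C$ depending only on $\delta_0$. Together with \eqref{unif}, this proves \eqref{loc1}. The function $\log|d+\sqrt n(u+\ii\delta)|$ satisfies the condition too. On $u\ge-2$, replacing $\sqrt n$ by $\sqrt t$ changes it by $O(1/n)$. This proves \eqref{loc2}.
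\end{proof}

\subsection{Proof of Theorem \ref{T4}}
We first regularize the hook formula. For $\eta>0$, put $\psi(x):=x^2+\eta^2$ and $\tilde N_\lambda:=|\lambda|!/\prod_\square\psi(\ell(\square))$. Suppose that $\lambda^+$ arises from $\lambda$ by adding the box of content $c=x_j$. The old hook lengths in its row fill the integer intervals $[c-y_i,c-x_i-1]$ for $i<j$. Those in its column fill the intervals $[y_i-c,x_{i+1}-c-1]$ for $i\ge j$. Each of these hook lengths increases by one, the others do not change, and the new box has hook length one. The resulting products telescope, and \eqref{kerov} gives
\begin{align}
\frac{\prod_{\square\in\lambda^+}\psi(\ell(\square))}{\prod_{\square\in\lambda}\psi(\ell(\square))}
=\frac{\psi(1)}{\psi(0)}\cdot\frac{\prod_i\psi(c-x_i)}{\prod_i\psi(c-y_i)}
=(1+\eta^{-2})|F_\lambda(c+\ii\eta)|^2
=\frac{|F_{\lambda^+}(c+\ii\eta)|^2}{1+\eta^{-2}}.
\end{align}
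With $\delta_k:=\eta/\sqrt k$, this means
\begin{align}
\log\tilde N_{\lambda^{(k)}}-\log\tilde N_{\lambda^{(k-1)}}=-\log|\phi_k(u_k+\ii\delta_k)|^2+\log(1+\eta^{-2}).\label{incr}
\end{align}

Next we bound the effect of the regularization on a diagram with at most $n$ boxes and at most $d$ rows. Boxes of equal hook length form an antichain, and an antichain of $r$ boxes forces $r(r+1)/2$ boxes. So each hook length occurs at most $\sqrt{2n}$ times. Each content occurs at most $\sqrt n$ times, and $d+c(\square)$ is a positive integer. Since $\sum_{j\ge1}\log(1+\eta^2/j^2)\le\pi\eta$, we get
\begin{align}
0\le\log\frac{N_\lambda^\circ}{\tilde N_\lambda}\le5\eta\sqrt n,\qquad
0\le\sum_\square\log\frac{|d+c(\square)+\ii\eta|}{d+c(\square)}\le2\eta\sqrt n.\label{reg}
\end{align}

Now define
\begin{align*}
e_n:=\EE\log N_{\lambda^{(n)}}^\circ-\int_0^nh_t^\circ dt,\qquad
e_n':=\sum_{k=1}^n\EE\log(d+c_k)-\int_0^n(h_t-h_t^\circ)dt.
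\end{align*}
Fix $\delta\in(0,1/2)$ and put $\eta:=\delta\sqrt n$. For $n/2<k\le n$ we have $\delta_k\in[\delta,2\delta]$. By \eqref{loc1} and Lemma \ref{L3}(ii), the expectation of \eqref{incr} is
\begin{align*}
\int_{k-1}^kh_t^\circ dt+O(\delta^{1/3})+o(1).
\end{align*}
By \eqref{id}, $h_t-h_t^\circ=\int\log(d+\sqrt tu)\mu_t(du)$. Hence \eqref{loc2} and Lemma \ref{L3}(ii) give
\begin{align*}
\EE\log|d+c_k+\ii\eta|=\int_{k-1}^k(h_t-h_t^\circ)dt+O(\delta)+o(1).
\end{align*}
We sum over $\lceil n/2\rceil<k\le n$ and apply \eqref{reg}. As $\delta$ is arbitrary, both $e_n-e_{\lceil n/2\rceil}$ and $e_n'-e_{\lceil n/2\rceil}'$ are $o(n)$, uniformly in $d$ and $\rho$.

For each fixed $n$, the numbers $e_n$ and $e_n'$ are bounded uniformly in $d$ and $\rho$. This follows from Lemma \ref{L3}(iii) and from
\begin{align}
d/n\le d+c(\square)\le dn.\label{cont}
\end{align}
Repeated halving of $n$ therefore gives $e_n=o(n)$ and $e_n'=o(n)$ uniformly. By \eqref{hook}, this is Theorem \ref{T4}.

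\subsection{Proof of Lemma \ref{L1}}
Let $\lambda$ have $k\le n$ boxes. The branching rule gives $f^{\lambda-\square}\le f^\lambda\le kf^{\lambda-\square}$. With \eqref{hook} and \eqref{cont}, we obtain
\begin{align}
\Big|\log\frac{N_\lambda^\circ}{N_{\lambda-\square}^\circ}\Big|\le\log n,\qquad
\Big|\log\frac{N_\lambda}{N_{\lambda-\square}}-\log d\Big|\le2\log n.\label{lip}
\end{align}
Put $\varrho:=\sum_vP_V(v)|v\rangle\langle v|\otimes W_v$ and $O:=\sum_{\bv}|\bv\rangle\langle\bv|\otimes L_{\bv}$. The outcome in Lemma \ref{L1} has the law of $O$ in the state $\varrho^{\otimes n}$, and $O$ commutes with this state. Deleting one position removes one box from one of the diagrams. So Lemma \ref{L2} applies with $L=4\log n$, and a deviation of $n\gamma/8$ from $\EE O$ has negligible probability.

It remains to show that $\EE O=nH_n(Y|V)+o(n)$ uniformly. Let $m_v(k):=\EE\log N_\lambda-k\log d$, where $\lambda$ is measured on $W_v^{\otimes k}$. Then $\EE O=n\log d+\sum_v\EE m_v(n_v)$, where $n_v$ is binomial with mean $nP_V(v)$. By \eqref{lip}, $m_v$ is $(2\log n)$-Lipschitz on $\{0,\dots,n\}$. Replacing $n_v$ by $\lfloor nP_V(v)\rfloor$ therefore costs $O(\sqrt n\log n)$. Theorem \ref{T4} and Lemma \ref{L3}(iii) give
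\begin{align*}
m_v(\lfloor nP_V(v)\rfloor)=\int_0^{nP_V(v)}(h_t(W_v)-\log d)dt+o(n),
\end{align*}
as required. For $L_{\bv}^\circ$, the same argument applies with the terms $\log d$ omitted.

\section{Universal classical-quantum MAC coding}\label{S6}
This section proves Theorem \ref{T1} and Theorem \ref{T3}(i). As in \cite{HC}, we decode the two messages separately and then combine the measurements.

\subsection{Universal encoder}
We use a packing argument in the style of \cite{CK,LH}. Given the codebooks, we count
\begin{itemize}
\item for each type on $\mathcal X$, the pairs $(j,k)$ whose word has this type;
\item for each type on $\mathcal X^2$, the quadruples $(j,k,j',k')$ with $k'\ne k$ whose two words have this joint type;
\item for each type on $\mathcal X^2$, the corresponding quadruples with $j'\ne j$.
\end{itemize}
Draw all codewords independently from $P_A^n$ and $P_B^n$. By Markov's inequality and the union bound, there is a realization in which every count is at most $\Lambda_n:=4(n+1)^{q^2}$ times its expectation. We fix such a realization, which involves neither $d$ nor $W$. The fraction of its message pairs that are not $P$-typical is at most $\Lambda_n(n+1)^qe^{-\sqrt n}$, as claimed.

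\subsection{Universal decoder}
For $\bx=(\ba,\bb)$, define the product of commuting projections
\begin{align}
Q_{\bx}:=\{L_{\ba}-L_{\bx}\ge n(R_B+\gamma/2)\}\,\{L_\emptyset-L_{\bx}\ge n(R_A+R_B+\gamma/2)\},
\end{align}
and write $Q_{jk}$ for that of the pair $(j,k)$. Let $\theta:=e^{-n\gamma/4}$ and $\chi(x):=x/(x+\theta)$. We put
\begin{align}
E_k:=\chi\Big(\sum_jQ_{jk}\Big),\qquad
D_k^B:=\Big(\sum_{k'}E_{k'}\Big)^{-1/2}E_k\Big(\sum_{k'}E_{k'}\Big)^{-1/2},
\end{align}
and complete $\{D_k^B\}$ to a POVM. The POVM $\{D_j^A\}$ is defined by exchanging the senders. The final decoder is $D_{jk}:=(D_k^B)^{1/2}D_j^A(D_k^B)^{1/2}$.

\subsection{Error evaluation}
In \cite{Ha,HC}, wrong codewords are controlled by comparing $\rho^{\otimes n}$ with the universal state, at the price of a factor $n^{\Theta(d^2)}$. The following operator inequality has no such factor.

\begin{lemma}\label{L5}
If $S_{\bx}\subset S_{\bv}$, then for every real $r$,
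\begin{align}
\frac1{|S_{\bv}|}\sum_{s\in S_{\bv}}\{L_{\bv}-L_{s\bx}\ge r\}\le\Gamma_ne^{-r}I.
\end{align}
\end{lemma}

\begin{proof}
The average $\bar\sigma$ of the operators $\sigma_{s\bx}=s\sigma_{\bx}s^{-1}$ is central in the image of $\CC[S_{\bv}]$. It is positive and has trace at most $\Gamma_n$. So its coefficient on $\Pi_{\bl}$ is at most $\Gamma_n/N_{\bl}$, which means $\bar\sigma\le\Gamma_n\sigma_{\bv}$. By commutativity, each projection in the sum is at most $e^{-r}\sigma_{\bv}^{-1}\sigma_{s\bx}$. Averaging proves the lemma.
\end{proof}

Let $\varepsilon_B$ be the error probability of $\{D_k^B\}$. It vanishes if $M_B=1$, so we assume the second and third conditions in \eqref{dir}. The function $\chi$ is operator monotone. Hence $Q_{jk}/(1+\theta)\le E_k\le I$ and $E_k\le\theta^{-1}\sum_{j'}Q_{j'k}$. The Hayashi--Nagaoka inequality \cite[Lemma 2]{HN} gives $I-D_k^B\le2(I-E_k)+4\sum_{k'\ne k}E_{k'}$. Therefore $\varepsilon_B\le2\theta+\beta_B$, where
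\begin{align}
\beta_B:=\frac1{M_AM_B}\sum_{j,k}\Tr W_{jk}\Big(2(I-Q_{jk})+\frac4\theta\sum_{k'\ne k}\sum_{j'}Q_{j'k'}\Big).\label{beta}
\end{align}
By permutation covariance, each trace in \eqref{beta} depends only on the joint type of the words in it. Thus $\beta_B$ is a linear combination of our counts with nonnegative coefficients. For every channel, it is at most $\Lambda_n$ times its expectation over the random codebooks.

We evaluate this expectation. By \eqref{dir} and Lemma \ref{L1}, applied to the commuting operators $L_\emptyset$, $L_{\ba}$ and $L_{\bx}$, the term with $I-Q_{jk}$ is negligible. For $j'=j$, the word $\bb(k')$ is independent of the transmitted pair and has a permutation-invariant law. Lemma \ref{L5} with $\bv=\ba(j)$ bounds each such trace by $\Gamma_ne^{-n(R_B+\gamma/2)}$ in expectation. For $j'\ne j$, Lemma \ref{L5} with a constant word gives the bound $\Gamma_ne^{-n(R_A+R_B+\gamma/2)}$. The wrong codewords thus contribute at most $8\Gamma_ne^{-n\gamma/4}$.

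It follows that $\varepsilon_B$ is negligible, and by symmetry so is $\varepsilon_A$. The gentle measurement argument of \cite[Section III-C]{HC} gives
\begin{align}
\varepsilon(\Psi;W)\le\varepsilon_A+\varepsilon_B+2\sqrt{\varepsilon_B}.
\end{align}
This proves Theorem \ref{T1}.

For Theorem \ref{T3}(i), we use $L^\circ$ in place of $L$. Lemma \ref{L5} then holds in $\CC[S_n]$, by the same proof with $\tau$ in place of $\Tr$, and hence in every representation. The other steps are unchanged.

\section{Conclusions}\label{S7}
We have found the rate of universal c-q coding for every relation between the block length and a finite output dimension. It is the Holevo information with $nH(\rho)$ replaced by $\int_0^nh_t(\rho)dt$. The Schur-duality statistic of \cite{Ha,HC} attains it on every channel, and it is optimal on almost every channel.

Three problems remain. First, we do not know the worst-case rate of the family $\{UWU^\dagger\}$ for a general channel $W$ when $n\asymp d^2$. Theorems \ref{T1} and \ref{T3} give lower bounds, and we have proved tightness only for orthogonal outputs. Second, for two senders we have not determined what time sharing adds. The receiver can use what it learns in one time slot in another, so the slots cannot simply be treated separately. Third, our proof of Theorem \ref{T4} gives no explicit rate for the $o(n)$ term.

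\end{document}
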